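\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lem}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[equation]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ts}[1]{\textsc{#1}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\NC}{NC}

\title{Square Norm and L\'evy Area of the Free Brownian Bridge\\ via a Geometric Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give one short proof of \ts{Ortmann}'s results on the square norm and the L\'evy area of the free Brownian bridge: their R-transforms, free infinite divisibility, densities and supports. It rests on a geometric series in Fock space. For his third functional, the second component of the signature, we correct the formula for the free cumulants and show that the law is not freely infinitely divisible.
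\end{abstract}

\section{Introduction}

This note is about the laws of the random variables
\[
\Gamma=\int_0^1\beta(t)^2\,\dd t,\qquad
\cL=\frac i2\int_0^{2\pi}[\beta(t),\dd\beta(t)],\qquad
Z=\int_0^{2\pi}\beta(t)\otimes\dd\beta(t),
\]
where in each case $\beta$ is a free Brownian bridge on the interval of integration. They are the square norm, the L\'evy area and the second component of the signature.

In \cite{O} \ts{Ortmann} finds the R-transforms of $\Gamma$ and $\cL$ and shows that both laws are freely infinitely divisible. Each has a density on a single interval, and he gives implicit equations for the density and for the maximum of the support. The R-transforms come from those of the free Poisson law and the free commutator. The densities need a result of \ts{Bercovici--Voiculescu} on infinitely divisible laws, Carath\'eodory's extension theorem and, for each functional, a long trigonometric calculation which is left to the reader. The maxima come from a large deviations principle for non-crossing partitions and the solution of a variational problem.

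We prove these results, Theorems~\ref{T:Gamma} and~\ref{T:Area} below, without any of those tools. Both variables are quadratic forms in free semicirculars. On Fock space the resolvent of such a form sends the vacuum to a geometric series, which gives the R-transform and the convolution roots at once. The curve on which the series stops converging gives the density, and its two real points give the ends of the support. The trigonometric calculations are replaced by the convexity of a quadratic polynomial. From free probability we need only the Fock model of a semicircular family and the basic properties of the R-transform.

Several ingredients have a history. Geometric series in Fock space were used by \ts{Haagerup} \cite{Haa} to prove that the R-transform is additive, and \ts{Lehner} \cite{Leh} computes spectra from the $\mathrm L^2$-norm of a resolvent. The operators in \eqref{E:Q} are an instance of the Fock model of free L\'evy processes due to \ts{Glockner--Sch\"urmann--Speicher} \cite{GSS}. The cumulants of a semicircular quadratic form are well known, see \ts{Nourdin--Poly} \cite{NP} and \ts{Ejsmont--Lehner} \cite{EL}. Our injectivity argument adapts the Cauchy--Schwarz argument of \ts{Biane} \cite{B}.

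The closest later results known to us are the following two. \ts{Huang} \cite[Theorem 3.10]{Hu} describes the density of any freely infinitely divisible law by means of subordination theory; this leaves the connectedness of the support and the polar parametrisation of \cite{O} to be checked in each example. \ts{Fronk--Kr\"uger--Nemish} \cite[Lemma 3.5]{FKN} locate the edges for quadratic polynomials in finitely many semicirculars by the critical point equation that we also obtain, and quote connectedness from earlier work. What we add is a direct argument that yields all of these properties together for quadratic forms of rank at least two, finite or infinite.

It is also asserted in \cite{O} that $Z$ is freely infinitely divisible and that its free cumulant of order $2n$ is $2\zeta(2n)$ times the number of irreducible meandric systems on $2n$ points. These two assertions cannot be reproved, because they are false. In Section~\ref{S:Sig} we give the correct cumulants and disprove infinite divisibility, using the meander tables of \ts{Di Francesco--Golinelli--Guitter} \cite{DGG}. The proofs for $\Gamma$ and $\cL$ do not depend on that section. All references to \cite{O} are to the arXiv version.

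\section{Free Probability Theory}

The standard facts quoted in this section can be found in \cite{NS,VDN}.

\subsection{Transforms}

Let $\mu$ be a compactly supported probability measure on $\R$, with Cauchy transform $G(z)=\int(z-x)^{-1}\mu(\dd x)$. If $G$ extends continuously from $\C^+$ to $\C^+\cup\R$, then $\mu$ has density $-\Im G(x)/\pi$, by Stieltjes inversion.

The \emph{R-transform} of $\mu$ is the unique function $R$, analytic near $0$, such that $G(1/w+R(w))=w$ for small $w\ne0$. The \emph{free cumulants} are the coefficients in $R(w)=\sum_{m\ge1}k_mw^{m-1}$. The R-transform determines $\mu$ and is additive under free convolution. We call $\mu$ \emph{freely infinitely divisible} if it has a free convolution root of every order.

\subsection{The Bridge on Fock Space}

Let $\cH$ be the space of functions in $\mathrm L^2[0,T]$ with integral zero, and let $\cF=\C\Omega\oplus\bigoplus_{m\ge1}\cH^{\otimes m}$, with the state $\phi(X)=\langle X\Omega,\Omega\rangle$. Put $\ell(h)\psi=h\otimes\psi$. For real $h$ the operators $s(h)=\ell(h)+\ell(h)^*$ form a semicircular family with covariance $\phi(s(g)s(h))=\langle g,h\rangle$. Thus
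\[
\beta(t)=s(h_t),\qquad h_t=\mathbf 1_{[0,t]}-t/T,
\]
is a centred semicircular process with covariance $s\wedge t-st/T$, that is, a \emph{free Brownian bridge} on $[0,T]$. Our three integrals are limits of Riemann sums, and we shall see that the sums converge in norm. Their moments depend only on the covariance, so nothing is lost by working in this model.

Fix a real orthonormal basis $(e_j)$ of $\cH$ and write $\ell_j=\ell(e_j)$. We identify a tensor $A=\sum A_{jk}\,e_j\otimes e_k$ with the Hilbert--Schmidt matrix $(A_{jk})$ and denote its norm by $\|A\|_2$. For $\tau>0$ let
\begin{equation}\label{E:Q}
Q_\tau(A)=\sqrt\tau\sum_{j,k}A_{jk}\ell_j\ell_k+\sum_{j,k}A_{jk}\ell_j\ell_k^*+\sqrt\tau\sum_{j,k}A_{jk}\ell_j^*\ell_k^* .
\end{equation}
The first sum is the map $\psi\mapsto A\otimes\psi$. The second kills $\Omega$ and applies $A$ to the first factor of a tensor. The third is the adjoint of $\psi\mapsto A^*\otimes\psi$. So each sum has norm at most $\|A\|_2$, and $Q_\tau(A)$ is self-adjoint if $A$ is. As $\ell_j^*\ell_k=\delta_{jk}$, the map $Q=Q_1$ satisfies
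\begin{equation}\label{E:Wick}
Q(g\otimes h)=s(g)s(h)-\langle g,h\rangle\quad(g,h\text{ real}),\qquad \|Q(A)\|\le3\|A\|_2 .
\end{equation}
Moreover $Q_\tau(A)\Omega=\sqrt\tau A$, and for $C\in\cH\otimes\cH$ and $\psi\in\cF$,
\begin{equation}\label{E:Action}
Q_\tau(A)(C\otimes\psi)=\sqrt\tau\,A\otimes C\otimes\psi+(AC)\otimes\psi+\sqrt\tau\,\Tr(AC)\,\psi .
\end{equation}

\section{Quadratic Forms in Semicircular Variables}\label{S:Quad}

In this section $A$ is a self-adjoint Hilbert--Schmidt operator of rank at least two. Its non-zero eigenvalues, repeated according to multiplicity, are $\lambda_n$. Put
\[
c_n(w)=\frac{\lambda_nw}{1-\lambda_nw},\qquad R(w)=\sum_n\lambda_nc_n(w),\qquad S(w)=\sum_n|c_n(w)|^2,
\]
and $K(w)=1/w+R(w)$. Since $\sum\lambda_n^2<\infty$, the function $R$ is meromorphic and $S\colon\C\to[0,\infty]$ is continuous. Both are infinite exactly at the points $1/\lambda_n$.

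\subsection{The R-transform and Free Infinite Divisibility}

\begin{prop}\label{P:R}
The law of $Q(A)$ is freely infinitely divisible and has R-transform $R$, so that $k_1=0$ and $k_m=\Tr A^m$ for $m\ge2$. Its Cauchy transform satisfies $G(K(w))=w$ whenever $S(w)<1$ and $K(w)\in\C^+$.
\end{prop}

\begin{proof}
Suppose that $w\neq0$ and $\tau S(w)<1$, and let $C=wA(1-wA)^{-1}$. Then
\[
\|C\|_2^2=S(w),\qquad \Tr(AC)=R(w),\qquad A+AC=C/w .
\]
The geometric series
\[
\psi=\Omega+\sum_{m\ge1}\big(\sqrt\tau\,C\big)^{\otimes m}
\]
therefore converges in $\cF$, and $\psi=\Omega+\sqrt\tau\,C\otimes\psi$. By \eqref{E:Action},
\[
Q_\tau(A)\psi=\sqrt\tau\,(A+AC)\otimes\psi+\tau R(w)\psi=\frac{\psi-\Omega}{w}+\tau R(w)\psi .
\]
With $z=1/w+\tau R(w)$ this reads $(z-Q_\tau(A))\,w\psi=\Omega$. If $z$ is non-real, or if $w$ is small, then $z$ is outside the spectrum and
\[
\phi\big((z-Q_\tau(A))^{-1}\big)=w\langle\psi,\Omega\rangle=w .
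\]
For $\tau=1$ this is the claim about $G$. It also shows that $Q_\tau(A)$ has R-transform $\tau R$. Hence the law of $Q_{1/n}(A)$ is an $n$th convolution root of that of $Q(A)$.
\end{proof}

\subsection{The Density and the Support}

We first show that the region in which the series converges for $\tau=1$ is star-shaped.

\begin{lem}\label{L:Ray}
There is a continuous function $r\colon\R\to(0,\infty)$ such that, for $y\geq0$, the number $S(ye^{it})-1$ has the same sign as $y-r(t)$.
\end{lem}

\begin{proof}
Let $w\ne0$ and $S(w)\le1$. The sum $S(w)$ has at least two non-zero terms, so each term is less than $1$. Now
\[
|c_n(w/x)|^{-2}=\Big|\frac{x}{\lambda_nw}-1\Big|^2
\]
is a convex quadratic in the real variable $x$. It equals $1$ at $x=0$ and exceeds $1$ at $x=1$, so it increases strictly on $[1,\infty)$. Hence $S(w/x)<1$ for all $x>1$.

We have $S(0)=0$, and $S(w)>1$ for large $|w|$ because each term tends to $1$. So the ray of angle $t$ contains exactly one point $r(t)e^{it}$ with $S=1$, and $S<1$ before it and $S>1$ after it. The inequalities $S(y_1e^{it})<1<S(y_2e^{it})$ persist under small changes of $t$, so $r$ is continuous.
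\end{proof}

\begin{thm}\label{T:Main}
Let $A$ be self-adjoint, Hilbert--Schmidt and of rank at least two, and put $\gamma(t)=r(t)e^{it}$.
\begin{enumerate}
\item[(i)] For $\pi<t<2\pi$, the number $r(t)$ is the only $y>0$ with $\Im K(ye^{it})=0$, and $K'(\gamma(t))\ne0$.
\item[(ii)] The support of the law of $Q(A)$ is an interval $[a,b]$, and $K\circ\gamma$ is an increasing homeomorphism from $[\pi,2\pi]$ onto $[a,b]$.
\item[(iii)] The law has a density $\Phi$ which is continuous on $\R$, and positive and real analytic on $(a,b)$. It is given by
\[
\Phi\big(K(\gamma(t))\big)=-\frac1\pi\,r(t)\sin t,\qquad \pi\le t\le2\pi .
\]
\item[(iv)] The only real zeros of $K'$ are $\gamma(\pi)<0$ and $\gamma(2\pi)>0$. The values of $K$ there are $a$ and $b$.
\end{enumerate}
\end{thm}

\begin{proof}
Subtracting the two series term by term gives
\begin{equation}\label{E:Diff}
K(w)-K(v)=\Big(\frac1w-\frac1v\Big)\Big(1-\sum_nc_n(w)c_n(v)\Big).
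\end{equation}
The cases $v=\bar w$ and $v\to w$ are
\begin{equation}\label{E:Cases}
\Im K(w)=\big(1-S(w)\big)\Im\frac1w,\qquad K'(w)=-\frac1{w^2}\Big(1-\sum_nc_n(w)^2\Big).
\end{equation}
Consider the open set $D=\{S<1,\ \Im w<0\}$ and the compact set $E=\{S\le1,\ \Im w\le0\}$. For $v,w\in E$,
\[
2\Re\Big(1-\sum_nc_n(w)c_n(v)\Big)\ \ge\ \sum_n|c_n(w)-c_n(\bar v)|^2 .
\]
The right-hand side vanishes only if $w=\bar v$, which in $E$ means that $w=v$ is real. So $K$ is a continuous injection of $E$ into the Riemann sphere, with $K(0)=\infty$, and $K'\ne0$ on $E\setminus\R$. Together with \eqref{E:Cases} and Lemma~\ref{L:Ray} this proves (i).

By \eqref{E:Cases}, $K$ maps $D$ into $\C^+$ and $E\setminus D$ into $\R\cup\{\infty\}$. Thus $K(D)=K(E)\cap\C^+$ is both open and closed in $\C^+$, and so equals $\C^+$. By compactness, $K$ is a homeomorphism from $E$ onto $\C^+\cup\R\cup\{\infty\}$. Proposition~\ref{P:R} says that its inverse agrees with $G$ on $\C^+$. Hence the law has the continuous density
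\[
\Phi(x)=-\frac1\pi\Im K^{-1}(x).
\]
This is positive exactly when $K^{-1}(x)=\gamma(t)$ for some $t\in(\pi,2\pi)$. There it is real analytic, by (i) and the inverse function theorem. Being continuous and injective, $K\circ\gamma$ maps $[\pi,2\pi]$ homeomorphically onto an interval, which must be the support.

On the real axis \eqref{E:Cases} reads $K'(w)=(S(w)-1)/w^2$, so Lemma~\ref{L:Ray} gives the real zeros of $K'$. It also shows that $K$ decreases on $(0,\gamma(2\pi)]$ from $+\infty$ to $K(\gamma(2\pi))$. Injectivity then forces $K(\gamma(\pi))<K(\gamma(2\pi))$. This completes (ii)--(iv).
\end{proof}

\section{Square Norm of the Free Brownian Bridge}

\begin{thm}\label{T:Gamma}
The square norm $\Gamma$ is freely infinitely divisible, with
\[
R_\Gamma(w)=\frac{1-\sqrt w\cot\sqrt w}{2w},\qquad k_n(\Gamma)=\frac{\zeta(2n)}{\pi^{2n}} .
\]
Its law satisfies (i)--(iv) of Theorem~\ref{T:Main} with $K_\Gamma(w)=(3-\sqrt w\cot\sqrt w)/(2w)$ in place of $K$, and $0<a<b<\frac12$. Moreover $b=(m^2-m)/(4m^2-2m-6)$, where $m$ is the only solution in $(\frac32,\infty)$ of
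\begin{equation}\label{E:mGamma}
m-3=\sqrt{4m^2-2m-6}\,\cot\frac{\sqrt{4m^2-2m-6}}{m-1}.
\end{equation}
\end{thm}

\begin{proof}
Take $T=1$ and $e_n(u)=\sqrt2\cos(n\pi u)$, $n\ge1$. Then $\langle h_t,e_n\rangle=\sqrt2\sin(n\pi t)/(n\pi)$, which is \ts{Kac}'s expansion of the bridge. By orthogonality of the sines, $A=\int_0^1h_t\otimes h_t\,\dd t$ is diagonal with $\lambda_n=(n\pi)^{-2}$. Its trace is $\int_0^1\|h_t\|^2\dd t=\frac16$, so $\Gamma=\frac16+Q(A)$ by \eqref{E:Wick}. Adding a constant translates the law and adds the same constant to $R$ and $K$. Hence Section~\ref{S:Quad} applies, with
\[
R_\Gamma(w)=\sum_n\lambda_n\big(1+c_n(w)\big)=\sum_{n\ge1}\frac1{n^2\pi^2-w}=\frac{1-\sqrt w\cot\sqrt w}{2w}.
\]

By \eqref{E:Wick}, $b\le\frac16+3/\sqrt{90}<\frac12$. At $w=\gamma(\pi)<0$ every $c_n$ lies in $(-1,0)$, so $wa=wK_\Gamma(w)=1+\sum c_n<1-\sum c_n^2=0$. Thus $a>0$.

The positive zero of $K_\Gamma'$ precedes the first pole, so it is $\theta^2$ for some $\theta\in(0,\pi)$. On that interval the function $u=\theta\cot\theta$ satisfies
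\begin{equation}\label{E:u}
u<1,\qquad \theta u'=u-u^2-\theta^2 .
\end{equation}
Therefore $K_\Gamma=(3-u)/(2\theta^2)$ is stationary exactly when $\theta^2=(2-u)(3+u)$. The pairs $(u,\theta)$ with $u<1$ and $\theta>0$ that satisfy this equation are parametrised bijectively by
\[
u=\frac{m-3}{m-1},\qquad\theta=\frac{\sqrt{4m^2-2m-6}}{m-1},\qquad m>\tfrac32,
\]
and all have $\theta\le\frac52<\pi$. Now $u=\theta\cot\theta$ becomes \eqref{E:mGamma}, and $b=(3-u)/(2\theta^2)$ takes the stated value.
\end{proof}

\begin{rmk}
This contains Propositions 3.1, 3.9 and 3.14 of \cite{O}. Equation \eqref{E:mGamma} corrects two misprints in \cite[(3.13)]{O}, where the inner square root is missing and $\frac23$ stands for $\frac32$. The positivity and smoothness stated there must be read on the open interval, since the density vanishes at $a$ and $b$.
\end{rmk}

\section{L\'evy Area of the Free Brownian Bridge}

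Let $T=2\pi$ and let $P$ be the orthogonal projection of $\mathrm L^2[0,2\pi]$ onto $\cH$, so that $h_t=P\mathbf 1_{[0,t]}$. As the mesh of a partition $(t_k)$ of $[0,2\pi]$ tends to zero,
\begin{equation}\label{E:Riemann}
\sum_kh_{t_k}\otimes(h_{t_{k+1}}-h_{t_k})\longrightarrow B:=(P\otimes P)\mathbf 1_{\{u<v\}}\qquad\text{in }\cH\otimes\cH .
\end{equation}
We use the basis $f_n=-\sin(nu)/\sqrt\pi$, $g_n=\cos(nu)/\sqrt\pi$ that underlies \ts{L\'evy}'s expansion. Up to additive constants, the primitives of $f_n$ and $g_n$ are $g_n/n$ and $-f_n/n$. Hence
\[
B=\sum_{n\ge1}\frac1n\,(f_n\otimes g_n-g_n\otimes f_n).
\]

\begin{thm}\label{T:Area}
The L\'evy area $\cL$ is symmetric and freely infinitely divisible, with
\[
R_\cL(w)=\frac1w-\pi\cot\pi w,\qquad k_{2n}(\cL)=2\zeta(2n).
\]
Its law satisfies (i)--(iv) of Theorem~\ref{T:Main} with $K(w)=2/w-\pi\cot\pi w$. The support is $[-\rho,\rho]$ with $\rho=\pi m/\sqrt{m^2-2}$, where $m$ is the only solution in $(\sqrt2,\infty)$ of
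\begin{equation}\label{E:mArea}
m-2=\sqrt{m^2-2}\,\cot\frac{\sqrt{m^2-2}}{m-1}.
\end{equation}
\end{thm}

\begin{proof}
By \eqref{E:Wick}, $[s(g),s(h)]=Q(g\otimes h-h\otimes g)$. So by \eqref{E:Riemann} the Riemann sums for $\cL$ converge in norm to $\frac i2Q(B-B^{\mathsf T})=Q(iB)$. The operator $iB$ is self-adjoint with eigenvalues $\pm1/n$, $n\ge1$. Hence Section~\ref{S:Quad} applies, with
\[
R_\cL(w)=\sum_{n\ge1}\frac{2w}{n^2-w^2}=\frac1w-\pi\cot\pi w .
\]
This function is odd, so the law is symmetric.

The positive zero of $K'$ is $\theta/\pi$ for some $\theta\in(0,\pi)$. By \eqref{E:u}, $K=\pi(2-u)/\theta$ is stationary exactly when $u^2+\theta^2=2$. The pairs with $u<1$ and $\theta>0$ on this circle are parametrised bijectively by
\[
u=\frac{m-2}{m-1},\qquad\theta=\frac{\sqrt{m^2-2}}{m-1},\qquad m>\sqrt2,
\]
and all have $\theta<\pi$. Now $u=\theta\cot\theta$ becomes \eqref{E:mArea}, and $\rho=\pi(2-u)/\theta$ takes the stated value.
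\end{proof}

\section{The Signature of the Free Brownian Bridge}\label{S:Sig}

We turn to the law of $Z$ in the state $\phi\otimes\phi$. Its treatment in \cite{O} depends on Lemma~4.3 there, according to which the tensors $s(f_n)\otimes s(g_n)$ and $s(g_n)\otimes s(f_n)$ are free. The proof of that lemma uses $p(x\otimes y)=p(x)\otimes p(y)$, which fails for general polynomials $p$. That tensors of free semicirculars need not be free is known, see for instance \ts{Nechita--Park} \cite{NPa}. We show that the conclusions about $Z$ fail too.

\subsection{Free Cumulants and Meanders}

A \emph{meandric system} on $m$ points is a pair of non-crossing pairings of $\{1,\dots,m\}$. We place the points on a circle and draw one pairing inside and the other outside. This produces disjoint closed \emph{loops}, and the \emph{length} of a loop is the number of points on it. A system with one loop is a \emph{meander}. A system is \emph{irreducible} (2-irreducible in \cite{O}) if no proper interval is a union of loops. Equivalently, the join of its two pairings in the lattice $\NC(m)$ of non-crossing partitions has one block \cite[Proposition 3.4]{N}.

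\begin{prop}\label{P:Z}
Give a loop of length $j$ the weight $p_j=2\zeta(j)$, and a system the product of the weights of its loops. Then $k_m(Z)$ is the total weight of the irreducible systems on $m$ points.
\end{prop}

\begin{proof}
For a finite real matrix $M$ put $Z(M)=\sum M_{jk}\,s(e_j)\otimes s(e_k)$. Then $Z(M)=X+X^*$, where $X=\sum_j\ell_j\otimes x_j$ and $x_j=s(\sum_kM_{jk}e_k)$. Since $X^*X=1\otimes\sum_jx_j^2$, we get $\|Z(M)\|\le4\|M\|_2$. So $Z(M)$ extends to real Hilbert--Schmidt matrices, and $Z=Z(B)$ by \eqref{E:Riemann}.

The moment $\phi(s(e_{j_1})\cdots s(e_{j_m}))$ counts the non-crossing pairings that pair only equal indices. Applying this in both tensor factors writes the $m$th moment of $Z(M)$ as a sum over meandric systems, in which a loop of length $2j$ contributes the factor $\Tr\big((MM^{\mathsf T})^j\big)$. By continuity this holds for $M=B$, where the factor is $2\zeta(2j)$.

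A system with join $\sigma\in\NC(m)$ amounts to an irreducible system on each block of $\sigma$. Sorting the systems by their join therefore gives the moment--cumulant formula, with the stated weights as cumulants.
\end{proof}

For $M=e_1\otimes e_2$ all weights are $1$, and the argument recovers \cite[Proposition 4.11]{O}; the use of the join in that case is due to \ts{Nica} \cite{N}.

Let $M_n^{(k)}$ be the number of systems on $2n$ points with $k$ loops, and $I_n^{(k)}$ the number of irreducible ones. Put $I_n=\sum_kI_n^{(k)}x^k$. We sort by the join again and use \ts{Kreweras}'s formula \cite{Kr}: the number of partitions in $\NC(m)$ with $q$ blocks, $q_j$ of them of size $j$, is $m!/\big((m-q+1)!\prod_jq_j!\big)$. This gives
\[
\sum_kM_n^{(k)}x^k\equiv I_n+n\sum_{i+j=n}I_iI_j+\frac{n(2n-1)}3\sum_{i+j+l=n}I_iI_jI_l\pmod{x^4},
\]
where $i,j,l\ge1$. The first three rows below are taken from \cite[Table I]{DGG}, and the congruence yields the last two.
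\[
\begin{array}{c|rrrrrrr}
n&1&2&3&4&5&6&7\\\hline
M_n^{(1)}=I_n^{(1)}&1&2&8&42&262&1828&13820\\
M_n^{(2)}&0&2&12&84&640&5236&45164\\
M_n^{(3)}&0&0&5&56&580&5894&60312\\\hline
I_n^{(2)}&0&0&0&4&60&700&7532\\
I_n^{(3)}&0&0&0&0&0&18&518
\end{array}
\]
An irreducible system on more than two points has no loop of length $2$. So the table accounts for all irreducible systems on at most $14$ points, and
\begin{equation}\label{E:Low}
\begin{gathered}
k_2=p_2,\qquad k_4=2p_4,\qquad k_6=8p_6,\\
k_8=42p_8+4p_4^2,\qquad k_{10}=262p_{10}+60p_4p_6 .
\end{gathered}
\end{equation}
In particular $k_8(Z)=\frac{308}3\zeta(8)$, whereas \cite[Proposition 4.15]{O} gives $92\zeta(8)$.

For $k_{12}$ and $k_{14}$ we must know how two loops share the points.

\begin{lem}\label{L:Count}
Let $N_n$ be the number of irreducible systems that consist of one loop of length $4$ and one of length $2n$. Then $N_4=468$ and $N_5\le4732$.
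\end{lem}

\begin{proof}
The inner pairing of a meander on $2n$ points cuts the disc into $n+1$ regions. These are the vertices of a tree whose edges are the chords. A region of degree $d$ touches $d$ of the gaps between consecutive points. So $\Delta=\sum d(d-1)$, summed over the regions, counts the ordered pairs of distinct gaps on a common region. We claim that for $n\ge3$
\begin{equation}\label{E:Count}
N_n=\frac{n+2}n\sum_{\text{meanders on $2n$ points}}\Delta .
\end{equation}
The short loop divides the circle into four arcs, and adjacent arcs lie on opposite sides of that loop. Hence the long loop can visit only two opposite arcs, and irreducibility means that it visits both. By the symmetry between inside and outside, in exactly half of the systems these are the arcs cut off by the inner chords of the short loop. Deleting the short loop from such a system leaves a meander with two distinct marked gaps on a common region. Conversely, between any two such gaps we can draw two parallel chords and close them up outside. Ordering the two gaps and counting up to rotation, we get $2\cdot\frac12N_n/(2n+4)=\sum\Delta/(2n)$. This is \eqref{E:Count}.

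The tree is a star for exactly two meanders. Indeed, up to rotation the inner pairing is then $\{1,2\},\{3,4\},\dots$. The outer pairing contains a pair of neighbours, which must be of the form $\{2j,2j+1\}$. Removing it and using induction, we find that the outer pairing is $\{2,3\},\dots,\{2n,1\}$.

The tree is a path when the inner pairing is one of the $n$ rotations of $\{1,2n\},\{2,2n-1\},\dots$. The number of meanders with this inner pairing is the semi-meander number of order $n$, which is $4$ for $n=4$ and $10$ for $n=5$ \cite[Section 3.2 and Table II]{DGG}.

Stars have $\Delta=n(n-1)$ and paths have $\Delta=2(n-1)$. The remaining trees have $\Delta=8$ if $n=4$, and $\Delta\in\{10,12,14\}$ if $n=5$. There are $42$ and $262$ meanders respectively, so
\[
N_4=\tfrac32(2\cdot12+16\cdot6+24\cdot8)=468,\qquad
N_5\le\tfrac75(2\cdot20+50\cdot8+210\cdot14)=4732.\qedhere
\]
\end{proof}

\subsection{Failure of Free Infinite Divisibility}

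\begin{thm}
The law of $Z$ is not freely infinitely divisible.
\end{thm}

\begin{proof}
To seven decimal places, the weights $p_2,p_4,\dots,p_{14}$ are
\begin{gather*}
3.2898681,\quad2.1646465,\quad2.0346861,\quad2.0081547,\\
2.0019892,\quad2.0004922,\quad2.0001225 .
\end{gather*}
In particular $p_4p_{10}>p_6p_8$. So Proposition~\ref{P:Z}, the table and Lemma~\ref{L:Count} give
\begin{align*}
k_{12}&=1828p_{12}+468p_4p_8+232p_6^2+18p_4^3>6834.3,\\
k_{14}&\le13820p_{14}+4732p_4p_{10}+2800p_6p_8+518p_4^2p_6<64528 .
\end{align*}
From \eqref{E:Low} we have
\[
k_2<3.290,\quad k_4>4.329,\quad k_6<16.278,\quad k_8>103.085,\quad k_{10}<788.784 .
\]
If a compactly supported law is freely infinitely divisible, then there is a finite positive measure $\nu$ with $k_{m+2}=\int x^m\,\nu(\dd x)$ for all $m\ge0$ \cite[Theorem 13.16]{NS}. For $Z$, the integral of $(x^6-16x^4+62x^2-34)^2$ against $\nu$ would be
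\[
k_{14}-32k_{12}+380k_{10}-2052k_8+4932k_6-4216k_4+1156k_2<-126,
\]
which is impossible.
\end{proof}

\end{document}
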